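# A Multivariate Lipschitz Rule for the Generalized Gamma Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz map cannot make a tail heavier, but this principle constrains only one output at a time. We ask which collections of independent heavy-tailed variables can be made from which others, when the joint density must be correct up to a bounded factor. For generalized Gamma tails $x^\nu e^{-\sigma x^\rho}$ with $\rho>0$, we give a complete answer for finite mixtures of Lipschitz maps with free light-tailed noise. Assign each variable the exponent $1/\rho$. A conversion exists if and only if, for every threshold $\tau>1$, the base exponents of size at least $\tau$ have at least as large a sum as the target exponents of size at least $\tau$. If only bounded importance weights are required, the criterion relaxes to weak majorization. A single map suffices when the largest base exponent is repeated. Otherwise a mixture can succeed where every single map fails.

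## 1 Introduction

Many density estimators and variational families push independent noise through a Lipschitz map. Such maps cannot create heavier tails [2, 3], so the noise must be chosen with the target in mind. Liang, Hodgkinson and Mahoney [1] automate this choice with their *generalized Gamma algebra* (GGA). It assigns the class $(\nu,\sigma,\rho)$ to a density decaying like $x^\nu e^{-\sigma x^\rho}$ and propagates classes through a probabilistic program. Its rule for Lipschitz functions compares one output with the heaviest input.

This leaves open how much can be made from a given base. Can one very heavy variable supply two independent, moderately heavy ones? Can several variables each become slightly lighter and together create a new one? Can a very heavy and a mildly heavy variable be averaged?

We show that the answers are yes, yes and no. The quantity that decides them comes from the GGA's multiplication rule, under which the values of $1/\rho$ add.

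**Contributions.**

- We determine exactly which product targets can be calibrated from a given product base, in all dimensions and including all boundary cases (Theorem 1).
- We determine exactly when bounded importance weights can be achieved. The condition is strictly weaker (Theorem 2).
- We show that mixtures are unnecessary when the largest base exponent is repeated, and that they can be necessary otherwise (Theorem 3).

## 2 The Multivariate Lipschitz Rule

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the distributions and maps, but not on the point of evaluation.

**Definition 1.** A real random variable has *exponent* $\theta>0$ if, for some $\nu\in\mathbb R$ and $\sigma>0$, its density satisfies
$$p(x)\asymp(1+|x|)^\nu\exp(-\sigma|x|^{1/\theta}),\qquad x\in\mathbb R.$$

Such a variable represents the class $(\nu,\sigma,1/\theta)$. It is heavy-tailed exactly when $\theta>1$. Throughout, the *base* $X$ has independent coordinates with exponents $\theta_1\ge\dots\ge\theta_m>1$. The *target* $P$ is a law with independent coordinates and exponents $\eta_1\ge\dots\ge\eta_n>1$.

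**Definition 2.** A *Lipschitz model* is a finite mixture $Q$, with positive weights, of the laws of $T_a(X,N)$. Each $T_a$ is Lipschitz, and $N$ is a finite vector of independent Laplace variables, independent of $X$. The model is *calibrated* if $C^{-1}P\le Q\le CP$ for some $C$. It is *dominating* if $P\le CQ$.

Calibration is the multivariate form of belonging to the same GGA class. Domination means that the importance weights $dP/dQ$ are bounded. Coordinates with exponent at most $1$ can be made from Laplace noise (Lemma 1), so adding them to the base or the target changes nothing. The results therefore cover every class with $\rho>0$.

Define
$$S_\theta(\tau)=\sum_{i:\ \theta_i\ge\tau}\theta_i .$$

**Theorem 1 (Calibration).** *A calibrated Lipschitz model exists if and only if*
$$S_\theta(\tau)\ge S_\eta(\tau)\qquad\text{for all }\tau>1. \tag{1}$$

By the multiplication rule of [1], $S_\theta(\tau)$ is the value of $1/\rho$ for the product of the base coordinates with exponent at least $\tau$. A compiler can thus check (1) with the existing algebra. For $n=1$ the condition reduces to $\theta_1\ge\eta_1$.

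**Theorem 2 (Domination).** *Set $\theta_i=1$ for $i>m$. A dominating Lipschitz model exists if and only if*
$$\theta_1+\dots+\theta_k\ge\eta_1+\dots+\eta_k\qquad\text{for }k=1,\dots,n. \tag{2}$$
*In that case a single map suffices.*

**Theorem 3 (Single maps).** *Let $m\ge2$.*

*(a) If $\theta_1=\theta_2$ and (1) holds, there is a calibrated model consisting of a single map.*

*(b) Suppose $\theta_2<\eta_1\le\theta_1<\eta_1+1$. If a model consisting of a single map is calibrated, then*
$$S_\theta(\tau)-S_\eta(\tau)\ge(\theta_1-\eta_1)\Big(1-\frac{\theta_2}{\eta_1}\Big)\qquad\text{for }1<\tau\le\theta_2.$$

The proofs are in the Appendix. They also show that the first three operations in Table 1 generate every calibrated conversion.

| Operation | Effect on exponents | Calibrated | Dominating |
|---|---|---|---|
| Deletion | remove an entry | yes | yes |
| Lowering | $\theta\to\eta$, with $\eta\le\theta$ | yes | yes |
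| Splitting | $(\eta_1+c_1,\dots,\eta_k+c_k)\to(\eta_1,\dots,\eta_k,\tau)$, with $c_i>0$ and $\tau=\sum c_i\le\min\eta_i$ | yes | yes |
| Averaging | $(a,b)\to(a-c,b+c)$, with $0<c\le(a-b)/2$ | no | yes |

*Table 1. Operations on independent variables with exponents greater than 1.*

## 3 Outline of the Construction

Consider the region where the target density is roughly $e^{-t}$. A coordinate with exponent $\eta_j$ ranges there over about $t^{\eta_j}$ unit intervals, and the base must supply enough unit cubes to cover the region.

Calibration also forbids excess mass. A light base coordinate can be reset to zero by a short move that greatly increases the base density. The output hardly moves, so this would create excess mass unless the coordinate was nearly zero already. This is the source of the threshold in (1).

The main work is splitting, where $k$ heavy variables must fill $k+1$ dimensions with no volume to spare. We fold each input twice. The first fold extracts a discrete uniform digit. The second frees part of its negative log-density, which is carried to the next coordinate. The last carry places the new coordinate coarsely, and the digits place it to unit precision. This handles the region where the heavier coordinates are the more extreme ones. A finite mixture then reaches all other regions.

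## 4 Theoretical Examples

A product of $d$ independent standard Gaussians has $1/\rho=d/2$ [1]. The same exponents occur at depth $d$ in Bayesian neural networks [4]. Write $[d_1,d_2,\dots]$ for independent variables with exponents $d_1/2,d_2/2,\dots$.

**Example 1 (Identically distributed coordinates).** From $m$ variables with exponent $\theta$, one can calibrate $n$ variables with exponent $\eta$ exactly when $\eta\le\theta$ and $n\eta\le m\theta$. Thus $[6]$ calibrates $[3,3]$. By Theorem 3(a), a single map of $[4,4,4]$ calibrates $[3,3,3,3]$, although no one input can supply two outputs.

**Example 2 (Bounded weights without calibration).** The base $[5,3]$ satisfies (2) for the target $[4,4]$, and each target marginal can be calibrated separately. Condition (1) fails at $\tau=2$, since $5/2<4$. Every dominating model therefore overestimates the joint tail somewhere by an unbounded factor.

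**Example 3 (Mixtures are needed).** The base $[7,5]$ and target $[6,3,3]$ satisfy (1), with equality at $\tau=3/2$. Theorem 3(b) requires a surplus of $1/12$ there. A finite mixture is calibrated, but no single Lipschitz map is, whatever its Lipschitz constant and however much Laplace noise it receives.

## 5 Related Work

**Tails of generative models.** Jaini et al. [2] proved that Lipschitz maps cannot send light tails to heavy ones. Liang et al. [3] proved closure results for finer tail classes and studied tail parameters direction by direction. Tam et al. [5] give related obstructions for maps that need not be globally Lipschitz. Lafon et al. [6] showed that ReLU networks with independent regularly varying inputs have finitely supported angular measures. We know of no earlier necessary and sufficient criterion for conversions between products with arbitrary stretched-exponential tails.

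**Lipschitz transport.** Caffarelli's contraction theorem [7] has been extended to polynomially decaying densities [8, 9]. These results give sufficient conditions, involving convexity, for the monotone map to be Lipschitz. Our maps fold repeatedly, and our obstructions apply to all Lipschitz maps. Representing product laws through exponential variables is a standard device, used for example by Talagrand [10].

**Majorization and folding.** Condition (2) is weak majorization [11]. Folding a long rectangle onto a squarer one is classical; see Guth [12] for related constructions. The order (1) appears in bin packing under the name supermajorization, as in Kuperberg [13]. Its role in Lipschitz transport appears to be new.

## 6 Conclusion

For classes with $\rho>0$, the multivariate Lipschitz rule is a finite list of inequalities between sums of exponents. Several matters are not settled here.

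- The obstructions apply to exact transport, but the constructions leave a bounded density ratio. Such a ratio cannot always be removed by a Lipschitz map [14].
- Theorem 3 does not fully classify single maps when the largest base exponent is not repeated.
- The maps are oscillatory and not invertible. They describe what Lipschitz models can represent, and we make no claim that training finds them.
- Dependent targets and classes with $\rho\le0$ are not treated.

# APPENDIX

Statements about densities and gradients hold almost everywhere.

## A Preliminaries

### A.1 Changing one coordinate

**Lemma 1.** *Let $f_1,f_2$ be probability densities on half-lines in $[0,\infty)$, with $f_i(x)\asymp(1+x)^{\nu_i}\exp(-\sigma_ix^{1/\theta_i})$. If $\theta_1\ge\theta_2>0$, the increasing map carrying $f_1$ to $f_2$ is Lipschitz.*

*Proof.* The hazard rate of $f_i$ is $\asymp(1+x)^{1/\theta_i-1}$. At the point where the survival function equals $e^{-s}$, this is $\asymp(1+s)^{1-\theta_i}$. The derivative of the increasing map is the ratio of the two hazard rates, which is $\asymp(1+s)^{\theta_2-\theta_1}$. ∎

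Our questions are unaffected by bounded factors in the densities and by bi-Lipschitz changes of coordinates. By Lemma 1 and odd extension, they depend only on the exponents.

Write $\theta\to\eta$ if a calibrated model exists. This relation is transitive and can be applied to a subcollection of coordinates. It allows deletion and lowering. A marginal of a calibrated or dominating model has the same property for the corresponding marginal of $P$.

### A.2 Smoothing

The target density $p$ changes by a bounded factor over bounded distances. Call $Q$ *roughly calibrated* if $Q(y+[-r,r]^n)\asymp p(y)$ for some fixed $r$. Adding independent uniform noise on $[-r,r]^n$ then makes it calibrated. This noise is a Lipschitz image of Laplace noise. Rough calibration survives any bounded displacement of the samples, after increasing $r$.

## B Obstructions

Include the noise in the base, as at least $n$ coordinates with exponent $1$. We may take the base and target densities proportional to $e^{-\Phi}$ and $e^{-\Psi}$, where
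$$\Phi(x)=\sum_i|x_i|^{1/\theta_i},\qquad\Psi(y)=\sum_j|y_j|^{1/\eta_j}.$$

Suppose $Q$ is dominating. The unit ball around $y$ has $Q$-mass $\gtrsim e^{-\Psi(y)}$. Under the base, $\Phi$ is Gamma distributed, so $\mathbb P(\Phi>s)\lesssim(1+s)^Ce^{-s}$. Hence, for large $t$ and $\Psi(y)=O(t)$, there are $a$ and $x$ with
$$|T_a(x)-y|\le1,\qquad\Phi(x)\le\Psi(y)+C\log t. \tag{3}$$

Suppose $Q$ is calibrated. The unit ball around $x$ maps into a ball of bounded radius around $T_a(x)$. Comparing masses gives
$$\Psi(T_a(x))\le\Phi(x)+C\qquad\text{for all }a,x. \tag{4}$$

**Lemma 2.** *Let $Q$ be calibrated, with all $\eta_j\ge\tau>1$. Let $t$ be large and $t^\tau\le|y_j|\le2t^{\eta_j}$ for all $j$. Then any $x$ satisfying (3) has $\Phi(x)=\Psi(y)+O(\log t)$, and*
$$|x_i|^{1/\theta_i}=O(\log t)\qquad\text{whenever }\theta_i<\tau.$$

*Proof.* The first claim follows from (3) and (4). Obtain $x^0$ from $x$ by setting to zero the coordinates with $\theta_i<\tau$. Let $s\in[1,\tau)$ be the largest of these exponents, and put $v=\Phi(x)-\Phi(x^0)=O(t)$. Then
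$$|T_a(x^0)-y|\lesssim(1+v)^s=o(t^\tau).$$
Within this distance of $y$ we have $|\nabla\Psi|\lesssim t^{1-\tau}$. By (4) and (3),
$$\Psi(y)-Ct^{1-\tau}(1+v)^s\le\Psi(T_a(x^0))\le\Psi(y)-v+C\log t.$$
Since $t^{1-\tau}(1+v)^{s-1}\lesssim t^{s-\tau}\to0$, we get $v=O(\log t)$. ∎

### B.1 Necessity in Theorem 1

Fix $1<\tau\le\eta_1$ and keep only the target coordinates with $\eta_j\ge\tau$. The box $\prod_j[t^{\eta_j},2t^{\eta_j}]$ has volume $t^{S_\eta(\tau)}$. By Lemma 2, the points $x$ that (3) assigns to this box lie in $O(t^{S_\theta(\tau)}(\log t)^C)$ unit cubes. Each cube accounts for a bounded volume of points $y$. Letting $t\to\infty$ proves (1). ∎

### B.2 Necessity in Theorem 2

Keep the first $k$ target coordinates. By (3), the box $\prod_{j\le k}[0,t^{\eta_j}]$ lies within distance $1$ of the images of $\{\Phi\le Ct\}$. That set is covered by $O(\prod_{i\le k}t^{\theta_i-\theta_k})$ cubes of side $t^{\theta_k}$. Each cube accounts for volume $O(t^{k\theta_k})$ in $\mathbb R^k$. Comparing volumes proves (2). ∎

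### B.3 Proof of Theorem 3(b)

Let $f$ be the first coordinate of the single map. Apply Lemma 2 to $f$, with $\tau=\eta_1$ and $y=\pm t^{\eta_1}$. For each sign we obtain a point $x$ with $|f(x)-y|\le1$ and
$$|x_1|=t^{\theta_1}+O(t^{\theta_1-1}\log t),\qquad|x_i|\lesssim(\log t)^C\quad(i\ge2).$$
Because $\theta_1-1<\eta_1$, this point is within $o(t^{\eta_1})$ of one of the two points $(\pm t^{\theta_1},0,\dots,0)$. The two signs of $y$ cannot use the same one. So both are used, and
$$|f(x_1,0,\dots,0)|\sim|x_1|^{\eta_1/\theta_1}\qquad\text{as }x_1\to\pm\infty. \tag{5}$$

Now fix $1<\tau\le\theta_2$ and repeat B.1, with the first side of the box replaced by $[t^{\theta_2},2t^{\theta_2}]$. Lemma 2 still applies. The assigned points have $|x_i|\lesssim t^{\theta_2}$ for $i\ge2$, so $|f(x_1,0,\dots,0)|\lesssim t^{\theta_2}$. By (5), $|x_1|\lesssim t^{\theta_1\theta_2/\eta_1}$. Counting cubes gives
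$$\frac{\theta_1\theta_2}{\eta_1}+S_\theta(\tau)-\theta_1\ \ge\ \theta_2+S_\eta(\tau)-\eta_1,$$
which is the claim. ∎

## C The Splitting Operation

**Proposition 1.** *Let $\eta_1\ge\dots\ge\eta_k\ge\tau>1$, and let $c_i>0$ have sum $\tau$. Put $\theta_i=\eta_i+c_i$. Then $(\theta_1,\dots,\theta_k)\to(\eta_1,\dots,\eta_k,\tau)$.*

The $\theta_i$ need not be sorted here. The proof occupies this section.

### C.1 Heights

The *height* of a coordinate $y$ with exponent $\eta$ is $h=(1+|y|)^{1/\eta}-1$. A symmetric variable with standard exponential height has exponent $\eta$.

Call a function $H\ge0$ *$\eta$-stiff* if $(1+H)^\eta$ is Lipschitz. For locally Lipschitz $H$, this means $|\nabla H|\lesssim(1+H)^{1-\eta}$. Thus stiff heights define Lipschitz coordinates.

For a vector of heights, write $|h|=\sum_jh_j$. Define the *chamber*
$$O_n(\delta)=\{h:\ h_{j+1}\le\delta h_j\text{ for }j<n,\quad h_n\ge1/\delta\}.$$
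A law on $[0,\infty)^n$ is *calibrated on a chamber* if its heights have a density that is $\lesssim e^{-|h|}$ everywhere and $\gtrsim e^{-|h|}$ on some $O_n(\delta)$. We construct such a law in C.2–C.4 and remove the restriction to the chamber in C.5.

Let $\zeta(s)=\operatorname{dist}(s,2\mathbb Z)\in[0,1]$. Put $d_i=c_i/\tau$ and $f_i=c_i-d_i$, so that $\sum d_i=1$ and $\sum f_i=\tau-1$. In C.2–C.4, gradients are taken with respect to the base.

### C.2 Digits

By Lemma 1, we can make from $X_i$ a $\theta_i$-stiff variable $A_i\ge1$ whose density is proportional to $l^{d_i}e^{-l}$ on $[l,l+1)$, for $l=1,2,\dots$. Let $M_{i,l}$ be the least odd integer not less than $8(5l)^{f_i}$. When $A_i\in[l,l+1]$, set
$$B_i=l+\zeta\big(M_{i,l}(A_i-l)\big),\qquad U_i=2\zeta(A_i)-1.$$
These are continuous functions of $A_i$, and $B_i$ has the same law as $A_i$. Moreover,
$$|\nabla B_i|\lesssim B_i^{1+f_i-\theta_i},\qquad|\nabla U_i|\lesssim B_i^{1-\theta_i}. \tag{6}$$
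Given $B=(B_1,\dots,B_k)$, the $U_i$ are independent. Each is uniform on $M_{i,l}$ points, one in each of $M_{i,l}$ equal subintervals of $[-1,1]$.

### C.3 Carries

Put $a_i=d_1+\dots+d_i$, so $a_0=0$ and $a_k=1$. For $b\ge1$, let
$$g_i(b)=\tfrac12\,b^{a_i}\,\zeta\Big(\frac{10\,b^{1-a_{i-1}}}{1-a_{i-1}}\Big).$$
A *lap* is a maximal interval on which the factor $\zeta(\cdots)$ is monotone. On each lap, $g_i'$ has constant sign and
$$4b^{d_i}\le|g_i'(b)|\le6b^{d_i}. \tag{7}$$
Define the carries $R_i$ and the output heights $H_i$ by
$$R_i=g_i(B_i),\qquad H_i=B_i+\bar R_i-R_i,$$
where $\bar R_1=0$ and
$$\bar R_i=\min\{R_{i-1},\ B_i^{a_{i-1}},\ (H_{i-1}-B_i)_+\}\qquad(i\ge2).$$

We have $B_i/2\le H_i\le2B_i$. By (6) and (7), $|\nabla R_i|\lesssim B_i^{1-\eta_i}$. Where $\bar R_i>0$ we have $B_i<2B_{i-1}$, and hence $B_{i-1}^{1-\eta_{i-1}}\lesssim B_i^{1-\eta_i}$. It follows by induction that $H_i$ is $\eta_i$-stiff.

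**Lemma 3.** *The law of $(H_1,\dots,H_i,R_i)$ has the form $dh\,\kappa_i(h,dr)$, where*
$$\kappa_i(h,[r,\infty))\lesssim e^{-|h|-r}\qquad\text{for all }r. \tag{8}$$
*There are also $\delta_i,D_i>0$ such that*
$$\kappa_i(h,[r-D_i,r+D_i])\gtrsim e^{-|h|-r}\qquad\text{for }h\in O_i(\delta_i),\quad0\le r\le\delta_ih_i^{a_i}. \tag{9}$$

*Proof.* We use induction, taking $\kappa_0$ to be the unit mass at $0$ and $D_0=1$. Fix $h'=(h_1,\dots,h_{i-1})$. Abbreviate $a=a_{i-1}$, $g=g_i$, $D=D_{i-1}$ and $\kappa=\kappa_{i-1}(h',\cdot)$.

When $R_{i-1}=u$ and $B_i=b$, write $\bar u(b)$ for the value of $\bar R_i$. Then $H_i$ equals
$$F_u(b)=b+\bar u(b)-g(b).$$
Since $|1+\bar u'|\le2$, (7) shows that $F_u$ is strictly monotone on each lap, with $|F_u'|\asymp b^{d_i}$. The variable $B_i$ is independent of the earlier ones and has density $\asymp b^{d_i}e^{-b}$. A change of variables gives
$$\kappa_i(h,J)\asymp\int\kappa(du)\sum_{b:\ F_u(b)=h_i,\ g(b)\in J}e^{-b}. \tag{10}$$

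*Upper bound.* Take $r\ge0$, $J=[r,r+1]$ and $s=h_i+r$. Every $b$ in (10) satisfies $b+\bar u(b)\in[s,s+1]$ and $0\le\bar u(b)\le b^a$. Therefore $b\ge s/2$ and $s-(s+1)^a\le b\le s+1$. This range meets $O(1)$ laps.

On each lap, the condition $g(b)\in J$ confines $b$ to an interval $[b_0,b_0+1]$ that does not depend on $u$. For each $u$ there is at most one solution on the lap, and its existence forces $u\ge\bar u(b)\ge s-b_0-1$. The lap thus contributes at most a constant times
$$e^{-b_0}\,\kappa([s-b_0-1,\infty))\lesssim e^{-|h'|-s}=e^{-|h|-r}.$$
Summing over consecutive unit intervals proves (8) for $r\ge0$. The case $r<0$ follows because $R_i\ge0$.

*Lower bound.* Let $h\in O_i(\delta)$ and $0\le r\le\delta h_i^{a_i}$, with $\delta$ small. Put $s=h_i+r+2D\le2h_i$. The argument of $\zeta$ increases by at least $5$ on $[s-\frac12s^a,s]$, so this interval contains a full lap. The range of $g$ on that lap contains $[0,h_i^{a_i}/4]$, and hence $[r,r+4D]$.

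Choose $b_0$ on the lap with $g(b_0)=r+2D$, and put $u_0=s-b_0\in[0,\frac12s^a]$. We claim that
$$\kappa([u_0-D,u_0+D])\gtrsim e^{-|h'|-u_0},$$
and that $\bar u(b)=u$ on the lap for $\kappa$-almost every $u$ in this window. For $i=1$, both claims hold because the window contains $0$. For $i>1$ we have $0<a<1$ and $1/\delta\le s\le2\delta h_{i-1}$. For small $\delta$ this gives $u_0\le\delta_{i-1}h_{i-1}^a$, so (9) applies at the previous stage. It also gives $u_0+D\le\min\{b^a,h_{i-1}-b\}$ on the lap.

For such $u$ we have $|F_u(b_0)-h_i|\le D$. As $g(b)$ ranges over $[r,r+4D]$, the point $b$ stays within $D/2$ of $b_0$, by (7). So $F_u(b)$ moves by at least $3D/2$ in each direction from $F_u(b_0)$, and it takes the value $h_i$. By (10),
$$\kappa_i(h,[r,r+4D])\gtrsim e^{-b_0}e^{-|h'|-u_0}\asymp e^{-|h|-r}.$$
This proves (9) with $D_i=4D$. ∎

### C.4 The new coordinate

Put $Z=\min\{R_k,H_1,\dots,H_k\}$ and $W=1+Z$. Since $R_k\le B_k$ and all $\eta_i\ge\tau$, each term of the minimum is $\tau$-stiff, and so is $Z$. If $B_i\in[l,l+1]$, then $W\le1+2B_i\le5l$.

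Let $U_{k+1}$ be fresh uniform noise on $[-1,1]$. For a large constant $\Lambda$, define
$$L_i=\Lambda W^{f_i+\dots+f_k}\quad(i\le k),\qquad L_{k+1}=\Lambda,\qquad V=\sum_{i=1}^{k+1}L_iU_i.$$
Each $L_i$ is Lipschitz. By (6), $L_i|\nabla U_i|\lesssim B_i^{\tau-\theta_i}\le1$ for $i\le k$. Hence $V$ is Lipschitz.

Condition on $B$, which fixes the $L_i$. We claim that $V_i=\sum_{j\ge i}L_jU_j$ has a density that is $\lesssim1/L_i$ everywhere and $\gtrsim1/L_i$ on $[-L_i,L_i]$, uniformly in $B$. This is clear for $i=k+1$.

For the downward step, $L_iU_i$ has one atom in each cell of a partition of $[-L_i,L_i]$ into intervals of length $2L_i/M_{i,l}\le L_{i+1}/4$. It therefore gives mass $\lesssim L_{i+1}/L_i$ to any interval of length $O(L_{i+1})$. It gives mass $\gtrsim L_{i+1}/L_i$ to $[x-L_{i+1},x+L_{i+1}]$ when $|x|\le L_i$. Since $|V_{i+1}|\le(k+1)L_{i+1}$, convolution proves the claim. For $V=V_1$ the scale is $L_1=\Lambda W^{\tau-1}$.

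Define the $\tau$-stiff height $H_{k+1}$ by
$$(1+H_{k+1})^\tau=1+|W^\tau+V|.$$
Then $|H_{k+1}-Z|\le C$, and the conditional density of $H_{k+1}$ given $B$ is bounded. If $\Lambda$ is large enough in terms of $D_k$, this density is also bounded below on $\{h\ge0:|h-Z|\le D_k\}$.

Since $Z\le R_k$, (8) shows that $(H_1,\dots,H_{k+1})$ has density $\lesssim e^{-|h|}$. For $h\in O_{k+1}(\delta)$ with $\delta$ small, apply (9) with $r=h_{k+1}$ and $a_k=1$. In that window $Z=R_k$, so the density is $\gtrsim e^{-|h|}$. We have obtained a Lipschitz image that is calibrated on a chamber for $(\eta_1,\dots,\eta_k,\tau)$.

### C.5 Leaving the chamber

The next lemma and A.2 complete the proof of Proposition 1.

**Lemma 4.** *Let $\eta_1\ge\dots\ge\eta_n>1$. If a law is calibrated on a chamber, then some finite mixture of its Lipschitz images is roughly calibrated.*

*Proof.* Fix $0<\epsilon\le1/8$ and put $K=2/\epsilon$. Let $\phi(u)=u$ on $[0,1]$, and $\phi(u)=u(1-\zeta(K\log u))$ for $u\ge1$. On a pair of adjacent heights $(u,v)=(h_j,h_{j+1})$, define $G_\epsilon(u,v)=(u',v')$ by
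$$u'=\phi(u),\qquad v'=v+\min\{u-\phi(u),\ Kv,\ 2(u-v)_+\}.$$
Here $1\le|\phi'|\le K+1$, $u'\le u$ and $v'\le(1+K)v$. Also, $v'$ depends on $u$ only where $v<u$. Since $\eta_j\ge\eta_{j+1}$, the map preserves stiffness.

For fixed $u$, the map $v\mapsto v'$ has at most four linear pieces, with slopes in $\{1+K,1,-1\}$. So the absolute Jacobian of $G_\epsilon$ is $\asymp1$. Each point has $O(1)$ preimages with $u$ in $[0,1]$, and $O(1)$ with $u$ in each interval $[2^l,2^{l+1}]$, $l\ge0$.

*The upper bound is preserved.* Put $s=u'+v'$. Every preimage has $u+v\ge s$. If $v\ge u$, then $v'=v$ and $e^{-u-v}=e^{-s}e^{-(u-u')}$, with $u\ge u'$. If $v<u$, then $u\ge s/2$ and $e^{-u-v}\le\min\{e^{-s},e^{-u}\}$. In both cases the sum over preimages is $O(e^{-s})$.

*A preimage with the same total.* Suppose $s\ge2$ and $v'\ge2\epsilon s$. On $[(1-2\epsilon)s,(1-\epsilon)s]$, the phase $K\log u$ increases by at least $2$. Since $u'\le(1-2\epsilon)s$, some $u$ in this interval has $\phi(u)=u'$. Put $v=s-u\in[\epsilon s,2\epsilon s]$. Both $Kv$ and $2(u-v)$ are at least $s$, so $G_\epsilon(u,v)=(u',v')$.

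*The mixture.* Suppose the lower bound holds on $O_n(\delta)$, where we may assume $\delta\le3/8$. Put $\epsilon_j=(\delta/3)^j$. For $j=1,\dots,n-1$ in turn, apply $G_{\epsilon_j}$ to the pair $(j,j+1)$ with probability $1/2$, and otherwise do nothing. The final density is $\lesssim e^{-|h|}$.

Take a point with all heights at least $M$, and undo the steps in reverse order. At step $j$, use the preimage above if $v'\ge2\epsilon_js$, and the identity otherwise. This preserves $|h|$, does not decrease $h_j$, and multiplies $h_{j+1}$ by a factor of at least $\epsilon_j$. It leaves $h_{j+1}\le3\epsilon_jh_j$. After all steps are undone,
$$h_{j+1}\le\frac{3\epsilon_j}{\epsilon_{j-1}}h_j=\delta h_j,\qquad h_n\ge\epsilon_{n-1}M.$$
For large $M$ this point lies in $O_n(\delta)$. So the final density is $\gtrsim e^{-|h|}$ wherever all heights are at least $M$.

Convert the heights back to coordinates and mix over the $2^n$ choices of sign. Every point of $\mathbb R^n$ is within bounded distance of the region where all heights exceed $M$. The mixture is therefore roughly calibrated. ∎

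## D Sufficiency

### D.1 Theorem 1

Assume (1) and use induction on $n$, the case $n=0$ being trivial. Put $\tau=\eta_n$ and delete the base exponents below $\tau$. This preserves (1).

Consider the vectors $\lambda\in\mathbb R^{n-1}$ with $\lambda_j\ge\eta_j$ and $S_\lambda\le S_\theta$. They form a nonempty bounded set. The constraint is unchanged if the sums use strict thresholds, and those sums are lower semicontinuous in $\lambda$. So the set is closed, and we may choose $\lambda$ with maximal sum.

We claim that some subcollection $\theta^*$ of $\theta$ has the same sum as $\lambda$ and satisfies $S_{\theta^*}\ge S_\lambda$. Pair off equal entries of $\theta$ and $\lambda$ until the remainders $\theta^\circ,\lambda^\circ$ share no value. Then $S_{\theta^\circ}\ge S_{\lambda^\circ}$. If $\lambda^\circ$ is empty, take $\theta^*$ to be the paired entries.

Otherwise let $s=\min\lambda^\circ$. The function $S_{\theta^\circ}$ is constant near $s$, and $S_{\lambda^\circ}(s)$ is the whole sum of $\lambda^\circ$. If $S_{\theta^\circ}(s)>S_{\lambda^\circ}(s)$, we could raise an entry equal to $s$ slightly without violating the constraint, contradicting maximality. So equality holds. Take $\theta^*$ to be the paired entries together with the entries of $\theta^\circ$ exceeding $s$. This proves the claim.

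By induction, $\theta^*\to\lambda$. There are two cases.

- If $\theta^*$ omits a base coordinate, lower that coordinate to $\tau$, and lower $\lambda$ to $(\eta_1,\dots,\eta_{n-1})$.
- If $\theta^*=\theta$, then $\sum\lambda_j=\sum\theta_i\ge\sum_{j\le n}\eta_j$. Lower $\lambda$, keeping $\lambda_j\ge\eta_j$, until $\sum_{j<n}(\lambda_j-\eta_j)=\tau$. Apply Proposition 1 to the coordinates with $\lambda_j>\eta_j$.

In both cases $\theta\to\eta$. ∎

In this construction, noise enters only through bounded uniform variables, and all maps are Lipschitz in those variables.

### D.2 Theorem 2

Use the first $n$ coordinates of $(X,N)$, with $\Phi$ and $\Psi$ as in Appendix B. Let $\Box_\theta(t)=\prod_i[-t^{\theta_i},t^{\theta_i}]$. We seek a Lipschitz map with
$$T(\Box_\theta(Ct))\supseteq\Box_\eta(t)\qquad\text{for all }t\ge1. \tag{11}$$
This property is stable under composition. For lowering exponents, the identity has it.

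We use a standard fact [11, Chapters 2 and 5]. Under (2), $\eta$ is obtained from $\theta$ by permutations and finitely many averaging operations as in Table 1, followed by lowering.

For $(a,b)\to(a-c,b+c)$, take $T(x_1,x_2)=\gamma(|x_1|)+(0,x_2)$. Here $\gamma$ is a unit-speed curve that, for $t=1,2,4,\dots$ in turn, traverses the segments
$$[-t^{a-c},t^{a-c}]\times\{qt^b\},\qquad q\in\mathbb Z,\quad|q|\le t^c.$$
Stage $t$ has length $O(t^a)$, including the connecting paths, so (11) holds.

Now take $T$ satisfying (11) and a large constant $\Lambda$. Every $y$ equals $T(\Lambda x)$ for some $x$ with $\Phi(x)\le\max\{1,\Psi(y)\}$. The unit ball around this $x$ has mass $\gtrsim e^{-\Psi(y)}$ and maps within bounded distance of $y$. Adding uniform noise on a large cube gives a dominating model. ∎

### D.3 Theorem 3(a)

Take the heights $H_i$ of $X$ to be independent standard exponentials. Then $E=H_1+H_2$ and $\omega=H_2/E$ are independent, and $\omega$ is uniform on $[0,1]$. We use $\omega$ to select the mixture component.

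Let $\gamma:[0,1]\to\mathbb R^2$ traverse the triangle $(0,0),(1,0),(0,1),(0,0)$, linearly on each third. For $\xi\in[0,1]$, put
$$(H_1',H_2')=E\gamma(\xi),\qquad H_i'=\min\{H_i,\ (2H_1'+2H_2'-H_i)_+\}\quad(i\ge3).$$
Let $X'\in[0,\infty)^m$ have these heights for the exponents $\theta$. Note that $X'=0$ when $\xi\in\{0,1\}$.

First let $\xi$ be an independent uniform variable. Given the middle third, $H_1',H_2'$ are independent exponentials. Given either outer third, one is exponential and the other is zero. The law of $H'$ is thus at most a constant times a product of measures, each equal to $e^{-h}dh$ plus an atom at zero. It has density $\gtrsim e^{-|h|}$ on the set where $h_i\le h_1+h_2$ for all $i\ge3$. Adding uniform noise on $[0,1]^m$ to $X'$ therefore gives a law calibrated on a chamber.

Apply Lemma 4, smoothing, and then D.1. This gives finitely many Lipschitz maps of $X'$ and bounded noise whose mixture is calibrated to $P$. Freeze the noise and subtract constants, which displaces the samples by a bounded amount. We obtain Lipschitz maps $T_1,\dots,T_J$ with $T_a(0)=0$ such that the equal mixture of the $T_a(X')$ is roughly calibrated.

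Now divide the range of $\omega$ into $J+2$ equal intervals. On the first and last, output $0$. On the $a$-th inner interval, let $\xi$ be the relative position of $\omega$ in that interval, and output $T_a(X')$. This map is continuous, since it vanishes on the dividing boundaries.

On the inner intervals $H_1\asymp H_2\asymp E$, and $(H_1',H_2')$ is piecewise linear in $(H_1,H_2)$. Because $\theta_1=\theta_2$, the gradients of $H_1',H_2'$ are $\lesssim(1+E)^{1-\theta_1}$. We also have $H_i'\le E$ for all $i$, and $H_i'\le H_i$ for $i\ge3$. Hence each $H_i'$ is $\theta_i$-stiff, and the map is Lipschitz.

Its law is a multiple of the roughly calibrated mixture plus an atom at the origin, so it is roughly calibrated. Smoothing as in A.2 gives a single calibrated map. ∎
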